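\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\qlbr}{\mathbf{qlb}}
\newcommand{\xr}{\mathbf{x}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ub}{\mathrm{ub}}
\newcommand{\lb}{\mathrm{lb}}
\newcommand{\Id}{\mathrm{Id}}

\title{Third Order, Eventually Exact Quasi Branch and Bound\\ for Constrained Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dym's quasi branch and bound algorithm qBnB(3) has third order convergence, terminates finitely when the Hessians at the minimizers are positive definite, and computes its bounds with Newton iterations. It applies only to unconstrained problems, and its extension to box constraints and to more general constraints was left open.

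We give such an extension for smooth, possibly nonconvex, equality and inequality constraints. The algorithm has third order convergence when the gradients of the active constraints are linearly independent. It terminates finitely if the objective also grows quadratically on the feasible set near its global minimizers. Neither strict complementarity nor the strong second order condition is needed. A cube costs two Newton runs and $O(2^k)$ linear systems, where near such a minimizer $k$ is at most the number of active inequalities with zero multiplier.

We also prove limits to further improvement. Without quadratic growth, certifying accuracy $\epsilon$ from generous derivative bounds takes $\Omega(\log(1/\epsilon))$ evaluations, as opposed to $O(\log\log(1/\epsilon))$ with it. Under the exponential time hypothesis, $2^k$ cannot be replaced by $2^{o(k)}$, and no comparable work bound is possible under the Mangasarian--Fromovitz condition alone.
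\end{abstract}

\section{Introduction}
We consider the guaranteed global minimization of a smooth function over a subset of a $d$-dimensional cube described by smooth constraints. Branch and bound (BnB) algorithms solve such problems by subdividing the cube and eliminating sub-cubes whose lower bound exceeds the best known value. Much of their time can be spent on clusters of small cubes around the minimizers. This makes it important to have bounds whose error decays quickly with the radius $r$ of a cube, and ideally vanishes once $r$ is small.

Quasi branch and bound (qBnB), introduced by Dym and Kovalsky \cite{DK}, asks a bound to be correct only on cubes containing a global minimizer. Dym \cite{Dym} used this freedom to construct the algorithm qBnB(3). His main theorem \cite[Theorem 1]{Dym} states that its bounds are valid, that their error is at most $3L_3r^3$, where $L_3$ is a Lipschitz constant of the Hessian, and that they are exact near minimizers with positive definite Hessian. The theorem assumes that the problem is unconstrained, meaning that the minimum over the cube is also the minimum over an open neighborhood of it. For box constraints \cite{Dym} obtains order two, and it closes by asking how to extend qBnB(3) to box constraints and beyond.

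The difficulty is visible in the example
\begin{equation}\label{eq:example}
\min_{x\in[0,1]^2}\ x_1^2+x_2^2+3x_1x_2 .
\end{equation}
The objective grows quadratically away from the minimizer $0$. However, its Hessian is indefinite, so a small regularizer does not make it convex, and both multipliers vanish, so first order information fixes neither variable. Moreover, subtracting $\tau(x_1+x_2)$ for any small $\tau>0$ splits the minimizer in two. No local uniqueness test that is stable under perturbations can therefore succeed here.

We propose an algorithm, \emph{constrained-qBnB(3)}, which extends all three conclusions of Dym's theorem to general constraints with linearly independent active gradients (Theorem~\ref{thm:main}). Its bounds are exact near every such global minimizer with quadratic growth, including that of \eqref{eq:example}. Like qBnB(3), it uses only linear algebra and Newton iterations. For unconstrained and box constrained problems it also lowers the error bound from $3L_3r^3$ to $L_3r^3$.

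The algorithm first makes a change of variables, tangent to the identity, which turns the nearby constraints into their linearizations. A slightly regularized quadratic model is then convex on the face that contains a global minimizer, and this gives third order bounds. Exactness comes from a copositivity test at the limit of a Newton run. Only constraints with small multipliers need to be enumerated in either stage.

\textbf{Paper organization.} Section~\ref{sec:background} fixes notation and reviews earlier work, and Section~\ref{sec:qbnb} defines qBnB under constraints. Section~\ref{sec:third} develops the third order bounds. Section~\ref{sec:exact} contains the algorithm and the main theorem. Section~\ref{sec:limits} shows in what sense its hypotheses and its cost are necessary. Finite termination of the search is proved in Appendix~\ref{app}.

\section{Background}\label{sec:background}
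\subsection{Problem Definition and Notation}
A cube is a product of $d$ compact intervals of positive length. Its radius is the distance from its center to a vertex. Norms are Euclidean norms or the induced operator norms, and $B(x,r)$ is a closed ball. We study
\begin{equation}\label{eq:problem}
f_*=\min_{x\in\Omega}f(x),\qquad \Omega=\{x:\ c_i(x)=0\ (i\in E),\ \ c_i(x)\ge0\ (i\in I)\}\neq\emptyset .
\end{equation}
The sets $E,I$ are finite. The inequalities include the $2d$ affine bounds defining a cube $\C_0$, so $\Omega\subseteq\C_0$. The functions $f$ and $c=(c_i)$ are $C^2$ on an open set $U_0\supset\C_0$, and we are given constants such that on $U_0$
$$\|\nabla f\|\le L_1,\qquad \|\nabla^2f\|\le L_2,\qquad \|\nabla c_i\|\le M_1,\qquad \|D^2c\|\le M_2,$$
while $\nabla^2f$ is $L_3$-Lipschitz with $L_3>0$, and $D^2c$ is $M_3$-Lipschitz. We write $c_A=(c_i)_{i\in A}$.

The linear independence constraint qualification (LICQ) holds at $x\in\Omega$ if the gradients of the constraints vanishing at $x$ are linearly independent. This is automatic when $\Omega=\C_0$. Let $x_*$ be a global minimizer satisfying LICQ, with active set $A_*\supseteq E$. There are unique multipliers $\mu^*$, nonnegative on $A_*\cap I$, with $\nabla f(x_*)=Dc_{A_*}(x_*)^T\mu^*$. An inequality $i\in A_*\cap I$ is \emph{weakly active} if $\mu_i^*=0$, and \emph{strongly active} otherwise. Strict complementarity means that none is weakly active. The Hessian of the Lagrangian and the critical cone are
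\begin{gather*}
W_*=\nabla^2f(x_*)-\sum_{i\in A_*}\mu^*_i\nabla^2c_i(x_*),\\
\T_*=\{v:\ \nabla c_i(x_*)^Tv\ge0\text{ for weakly active }i,\ \ \nabla c_i(x_*)^Tv=0\text{ for all other }i\in A_*\}.
\end{gather*}
We call $x_*$ \emph{non-degenerate} if it satisfies LICQ and
\begin{equation}\label{eq:sosc}
v^TW_*v>0\quad\text{for all }v\in\T_*\setminus\{0\}.
\end{equation}
Under LICQ, \eqref{eq:sosc} is equivalent to quadratic growth: $f(x)\ge f_*+a\|x-x_*\|^2$ for some $a>0$ and all feasible $x$ near $x_*$ \cite{BS}. It is weaker than the strong second order condition, which asks for positivity on the span of $\T_*$. The non-degenerate minimizers of \cite{Dym} are non-degenerate in our sense.

\subsection{Branch and bound algorithms}
The relation between convergence order and clustering in constrained problems was analyzed by Kannan and Barton \cite{KB1,KB2}. Standard convex relaxations, such as those of $\alpha$BB \cite{abb}, have order two. Taylor models approximate to any order \cite{BMC}, but leave a nonconvex polynomial problem to be solved on each cube. The cubic bounds of \cite{FGF,CFG} are tractable because they are minimized over whole balls. A bound taken over a whole ball, however, loses a first order term at a constrained minimizer with nonzero gradient.

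Recently Kumar and Bajaj \cite{KuB} proposed a cubic underestimator for box constraints, to be minimized by evaluating the $2^d$ vertices. Their condition for vertex evaluation \cite[(3.7)]{KuB} requires a cubic coefficient of order $1/r$ when the Hessian has a positive diagonal entry. With that coefficient their error estimate is of order $r^2$.

Bienstock and Michalka \cite{BM} and Hsia and Sheu \cite{HS} minimize a quadratic over the intersection of a ball and a polyhedron, by solving trust region problems on its faces. Applied to a Taylor polynomial, this already gives third order bounds under \emph{linear} constraints, with work exponential in the number of constraints meeting the ball. We borrow the idea of enumerating faces. In our algorithm a face costs one linear system, strongly active constraints are not enumerated, and the constraints may be nonlinear.

Finite termination is known for quadratic programs, through branching on complementarity conditions \cite{BV}. For polynomial problems, the Lasserre hierarchy converges finitely under LICQ, strict complementarity and \eqref{eq:sosc}, together with an archimedean assumption \cite{Nie}. For general smooth problems the closest work is that of Schichl, Mark\'ot and Neumaier \cite{SMN}, who remove clusters with exclusion regions built from Krawczyk-type uniqueness tests. We know of no earlier bounding rule for general smooth problems that is proved to be exact under LICQ and \eqref{eq:sosc} alone.

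\section{Quasi BnB with constraints}\label{sec:qbnb}
We adapt the definitions of \cite{Dym}, allowing for cubes near which no feasible point is found.

\begin{definition}
A \emph{sampling rule} assigns to each cube $\C\subseteq\C_0$ either a point $\xr(\C)\in\Omega$ or no point, in which case we put $f(\xr(\C))=\infty$. A \emph{quasi-lower bound rule} assigns a value $\qlbr(\C)\in[-\infty,\infty]$ such that $\qlbr(\C)\le f_*$ whenever $\C$ contains a global minimizer.
\end{definition}

A cube with $\qlbr(\C)=\infty$ is \emph{discarded}. We put $\gap(\C)=-\infty$ for discarded cubes, and $\gap(\C)=f(\xr(\C))-\qlbr(\C)$ for the others. As with qBnB(3), the sample need not belong to $\C$.

\begin{definition}
The rules have \emph{convergence order} $\alpha$ if $\gap(\C)\le Kr^\alpha$ for some $K$ and all cubes of sufficiently small radius $r$. They are \emph{eventually exact} at a global minimizer $x_*$ if $\gap(\C)\le0$ for all cubes contained in some ball around $x_*$.
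\end{definition}

If a cube contains a global minimizer and has $\gap(\C)\le0$, then $\qlbr(\C)=f(\xr(\C))=f_*$. Following \cite{Dym}, we first treat the limit of a quadratically convergent Newton run as computed exactly. Subsection~\ref{sub:impl} removes this idealization.

\section{Third order quasi-lower bounds}\label{sec:third}
\subsection{Linear constraints}
Let $P$ be a polyhedron given by affine equalities and inequalities. Let $p\in\RR^d$ and $\rho,L>0$, and let $\varphi$ have an $L$-Lipschitz Hessian on a convex set containing $p$ and $P\cap B(p,2\rho)$. Following the regularization idea of \cite{Dym}, define
\begin{equation}\label{eq:model}
m(y)=\varphi(p)+\nabla\varphi(p)^T(y-p)+\tfrac12(y-p)^T\nabla^2\varphi(p)(y-p)+\tfrac34L\rho\|y-p\|^2 .
\end{equation}
For a set $S$ of inequalities, let $X_S$ be the affine space on which the equalities hold and the inequalities in $S$ are tight. If $X_S$ is nonempty and $m$ is strictly convex on it, let $z_S$ be the minimizer of $m$ on $X_S$, which solves a linear system. We call $z_S$ a \emph{candidate} if $z_S\in P\cap B(p,2\rho)$.

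\begin{proposition}\label{prop:faces}
Every candidate $z$ satisfies $\varphi(z)\le m(z)$. If $y_*\in B(p,\rho)$ minimizes $\varphi$ on $P\cap B(p,2\rho)$, and $S_*$ is the set of inequalities tight at $y_*$, then there is a candidate $z_S$ with $S\supseteq S_*$ and
$$m(z_S)\le\varphi(y_*)+L\rho^3 .$$
\end{proposition}
\begin{proof}
For $y\in P$ with $t=\|y-p\|\le2\rho$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\left|m(y)-\varphi(y)-\tfrac34L\rho t^2\right|\le\tfrac16Lt^3 .
\end{equation}
This proves the first claim, and also gives $m(y_*)\le\varphi(y_*)+\frac{11}{12}L\rho^3$.

The point $y_*$ is a local minimizer of $\varphi$ on $X_{S_*}$. For $v$ parallel to $X_{S_*}$ we therefore have $v^T\nabla^2\varphi(y_*)v\ge0$, and so
$$v^T\nabla^2m\,v\ge\left(-L\rho+\tfrac32L\rho\right)\|v\|^2 .$$
Thus $m$ is strongly convex on $X_{S_*}$, and has a minimizer $z$ on the convex set $F=P\cap X_{S_*}$. By \eqref{eq:taylor}, every $y\in F$ with $\|y-p\|=2\rho$ satisfies
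$$m(y)\ge\varphi(y_*)+\left(3-\tfrac43\right)L\rho^3>m(y_*).$$
On the segment from $y_*$ to $z$ we have $m\le m(y_*)$. The segment therefore does not reach this sphere, and $z\in B(p,2\rho)$. Let $S\supseteq S_*$ be the set of inequalities tight at $z$. Then $z$ is a local minimizer of $m$ on $X_S\subseteq X_{S_*}$, where $m$ is strictly convex. Hence $z=z_S$ is a candidate, and $m(z)\le m(y_*)$.
\end{proof}

When $\Omega$ is a polytope we can take $P=\Omega$, $\varphi=f$, $L=L_3$, and let $p,\rho$ be the center and radius of a cube. Sampling the candidate $z$ of least model value, and using $m(z)-L_3r^3$ as the bound, gives $\gap(\C)\le L_3r^3$. Cubes without candidates are discarded. This holds for cubes of every size and needs no constraint qualification.

\subsection{Nonlinear constraints}\label{sub:nonlinear}
Let $p\in U_0$, $r>0$ and $E\subseteq A\subseteq E\cup I$. We call $(p,r,A)$ \emph{regular} if
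\begin{itemize}
\item $B(p,3r)\subset U_0$, and $c_i(p)>3M_1r$ for all $i\notin A$;
\item the rows $J_i$ of $J=Dc_A(p)$ are linearly independent, and $N=J^T(JJ^T)^{-1}$ satisfies $12M_2\|N\|r\le1$.
\end{itemize}
If $A=\emptyset$, all terms involving $J$ or $N$ are zero. To a regular triple we attach the gradient, the least squares multipliers and the Hessian of the Lagrangian,
$$g=\nabla f(p),\qquad \mu=N^Tg,\qquad W=\nabla^2f(p)-\sum_{i\in A}\mu_i\nabla^2c_i(p),$$
as well as the constants $\kappa_2=M_2\|N\|$, $\kappa_3=M_3\|N\|$ and
\begin{equation}\label{eq:constants}
\begin{gathered}
\theta=(1-3\kappa_2r)^{-1}\le\tfrac43,\qquad \rho=r+\tfrac12\kappa_2r^2\le\tfrac{25}{24}r,\\
\Lambda=L_2+\theta\kappa_2L_1,\qquad L=\theta^3L_3+\theta^4(3\kappa_2\Lambda+\kappa_3L_1).
\end{gathered}
\end{equation}
For affine constraints we take $M_2=M_3=0$, so that $\rho=r$ and $L=L_3$. Let $P$ be the linearized feasible set
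$$P=\{y:\ c_i(p)+J_i(y-p)=0\ (i\in E),\ \ c_i(p)+J_i(y-p)\ge0\ (i\in A\cap I)\},$$
and define
$$\Phi(x)=x+N\big(c_A(x)-c_A(p)-J(x-p)\big).$$
Since $JN=\Id$, this map linearizes the constraints exactly:
\begin{equation}\label{eq:straight}
c_A(x)=c_A(p)+J(\Phi(x)-p).
\end{equation}
The next proposition is the inverse function theorem for $\Phi$, with computable constants.

\begin{proposition}\label{prop:chart}
For a regular triple there is a $\theta$-Lipschitz $C^2$ map $\Psi:B(p,2\rho)\to B(p,3r)$ with $\Phi\circ\Psi=\Id$ and $\Psi(p)=p$, such that:
\begin{enumerate}
\item If $x\in B(p,r)$, then $\Phi(x)\in B(p,\rho)$ and $\Psi(\Phi(x))=x$.
\item $\Psi(y)\in\Omega$ if and only if $y\in P$.
\item The function $\varphi=f\circ\Psi$ has value $f(p)$, gradient $g$ and Hessian $W$ at $p$, and its Hessian is $L$-Lipschitz.
\item Newton's method for $\Phi(x)=y$, started at $y$, converges to $\Psi(y)$, with error at most $48^{1-2^j}r$ after $j$ steps.
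\end{enumerate}
\end{proposition}
\begin{proof}
On $B(p,3r)$ we have $\|D^2\Phi\|\le\kappa_2$, and $D^2\Phi$ is $\kappa_3$-Lipschitz. As $\Phi(p)=p$ and $D\Phi(p)=\Id$, it follows that on this ball
$$\|D\Phi(x)-\Id\|\le3\kappa_2r\le\tfrac14,\qquad \|\Phi(x)-x\|\le\tfrac12\kappa_2\|x-p\|^2\le\tfrac38r .$$
For $\|y-p\|<5r/2$, the map $x\mapsto y+x-\Phi(x)$ is thus a contraction of $B(p,3r)$ into its interior. Let $\Psi(y)$ be its unique fixed point. By the inverse function theorem $\Psi$ is $C^2$ with $\|D\Psi\|\le\theta$. Since $2\rho<5r/2$, this defines $\Psi$ on $B(p,2\rho)$, and claim 1 follows. The constraints outside $A$ are positive on $B(p,3r)$, so claim 2 follows from \eqref{eq:straight}.

Put $x=\Psi(y)$ and $G=D\Phi(x)^{-1}$. Differentiating $f=\varphi\circ\Phi$ gives
$$\nabla\varphi(y)=G^T\nabla f(x),\qquad \nabla^2\varphi(y)=G^TRG,\qquad R=\nabla^2f(x)-\langle\nabla\varphi(y),D^2\Phi(x)\rangle .$$
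At $y=p$ the gradient is $g$ and the Hessian is $W$. In general $\|\nabla\varphi\|\le\theta L_1$, $\|R\|\le\Lambda$ and $\|\nabla^2\varphi\|\le\theta^2\Lambda$. As functions of $y$, the matrices $G$ and $R$ therefore have Lipschitz constants $\theta^3\kappa_2$ and $\theta L_3+\theta^2\kappa_2\Lambda+\theta^2\kappa_3L_1$. So $G^TRG$ has Lipschitz constant
$$2\theta^4\kappa_2\Lambda+\theta^2(\theta L_3+\theta^2\kappa_2\Lambda+\theta^2\kappa_3L_1)=L .$$

Finally, the initial Newton error is $e_0\le3r/8$, and $B(\Psi(y),3r/8)\subset B(p,3r)$. The errors in this ball satisfy $e_{j+1}\le\frac12\theta\kappa_2e_j^2$, and $\frac12\theta\kappa_2e_0\le\frac1{48}$. This proves claim 4.
\end{proof}

In particular, the model \eqref{eq:model} of $\varphi$ is determined by derivatives of $f$ and $c$ at the single point $p$.

\section{An eventually exact algorithm for constrained problems}\label{sec:exact}
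For exactness we need to certify that a point is optimal in a ball of known radius. We do this by converting the linear growth due to the multipliers into curvature, and then testing copositivity. Related global optimality conditions appear in Neumaier \cite{Neu} and Bomze \cite{Bom}. The version below allows the point to be inexact.

For a regular triple, let $\mu^+$ be $\mu$ with its negative entries in $A\cap I$ replaced by zero, and put
\begin{gather*}
V=W-\frac{L\rho}3\Id,\qquad Q=V+\frac1\rho\sum_{i\in A\cap I}\mu_i^+\frac{J_i^TJ_i}{\|J_i\|},\\
\eta=\|g-J^T\mu^+\|,\qquad \zeta=\|Nc_A(p)\|,\qquad e=2\rho\eta+\zeta(\|g\|+2\rho\|V\|).
\end{gather*}

\begin{proposition}\label{prop:cert}
Let $(p,r,A)$ be regular with $\zeta\le\rho$. Suppose that $u^TQu\ge0$ whenever $J_iu=0$ for $i\in E$ and $J_iu\ge0$ for $i\in A\cap I$. Then
$$f(x)\ge f(p)-e\quad\text{for all }x\in\Omega\cap B(p,r).$$
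Moreover, $x'=\Psi(p-Nc_A(p))$ is feasible and $f(x')\le f(p)+\theta L_1\zeta$.
\end{proposition}
\begin{proof}
Let $x\in\Omega\cap B(p,r)$, $h=\Phi(x)-p$ and $\omega(h)=g^Th+\frac12h^TVh$. By Proposition~\ref{prop:chart} we have $\|h\|\le\rho$, and Taylor's theorem for $\varphi$ gives $f(x)\ge f(p)+\omega(h)$.

Put $u=h+Nc_A(p)$. Then $\|u\|\le2\rho$ and $\omega(h)\ge\omega(u)-\zeta(\|g\|+2\rho\|V\|)$. By \eqref{eq:straight}, $Ju=c_A(x)$. Hence $J_iu=0$ for $i\in E$, and $0\le J_iu\le2\rho\|J_i\|$ for $i\in A\cap I$. It follows that
$$g^Tu\ge\sum_{i\in A\cap I}\mu_i^+J_iu-2\rho\eta\ge\sum_{i\in A\cap I}\mu_i^+\frac{(J_iu)^2}{2\rho\|J_i\|}-2\rho\eta .$$
Thus $\omega(u)\ge\frac12u^TQu-2\rho\eta\ge-2\rho\eta$, which proves the bound. For the last claim, $p-Nc_A(p)\in P\cap B(p,\rho)$ and $\|x'-p\|\le\theta\zeta$.
\end{proof}

\paragraph{Algorithm.} Constrained-qBnB(3) treats a cube $\C$ with center $x_0$ and radius $r$ as follows. To \emph{stop} means to return the current bound and sample. To \emph{raise} the bound to a value means to take the maximum of the two.
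\begin{enumerate}
\item Discard $\C$ if $|c_i(x_0)|>M_1r$ for some $i\in E$, or $c_i(x_0)<-M_1r$ for some $i\in I$. Otherwise set $\qlbr(\C)=f(x_0)-L_1r$, with no sample, and let
$$A=E\cup\{i\in I:\ c_i(x_0)\le3M_1r\}.$$
Stop if $(x_0,r,A)$ is not regular.

\item Using the data of this triple, put $\beta=\|W\|\rho+\frac12L\rho^2$. Discard $\C$ if $\|g-J^T\mu\|>\beta$. Otherwise let
$$Z=\{i\in A\cap I:\ |\mu_i|\le\|N\|\beta\}.$$
For $P$ and $\varphi$ as in Subsection~\ref{sub:nonlinear}, find the candidates $z_S$ with $(A\cap I)\setminus Z\subseteq S\subseteq A\cap I$. If there are none, discard $\C$. Otherwise let $z$ be one of least model value, set $\xr(\C)=\Psi(z)$, and raise $\qlbr(\C)$ to $m(z)-L\rho^3$.

\item Let $\hat A=A\cup\{i\in I:\ c_i(x_0)\le\sqrt r\}$. Apply Newton's method to
\begin{equation}\label{eq:kkt}
\nabla f(x)-Dc_{\hat A}(x)^T\nu=0,\qquad c_{\hat A}(x)=0,
\end{equation}
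with iterates $w_j=(x_j,\nu_j)$, where $\nu_0$ is $\mu$ extended by zeros. Stop if $x_j$ leaves $U_0$, if a Jacobian is singular, or if a step violates
\begin{equation}\label{eq:steps}
\|w_{j+1}-w_j\|\le2^{1-2^j}\sqrt r .
\end{equation}
Otherwise $x_j$ has a limit $\hat x$.

\item Put $\hat r=r+\|\hat x-x_0\|$, and mark the data of $(\hat x,\hat r,\hat A)$ with hats. Stop unless this triple is regular and $\hat\zeta\le\hat\rho$. Let $\hat Z=\{i\in\hat A\cap I:\ \hat\mu_i\le\sqrt r\}$, and test whether
\begin{equation}\label{eq:copos}
u^T\hat Qu>0\quad\text{for all }u\ne0\text{ with }\hat J_iu=0\ (i\in E),\ \ \hat J_iu\ge0\ (i\in\hat Z).
\end{equation}
If so, raise $\qlbr(\C)$ to $f(\hat x)-\hat e$, and replace the sample by the point $x'$ of Proposition~\ref{prop:cert} if $x'$ is better.
\end{enumerate}
The square root threshold is the active set identification device of Facchinei, Fischer and Kanzow \cite{FFK}. We write $k(\C)=\max\{|Z|,|\hat Z|\}$, where a set that is never formed counts as empty.

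\begin{theorem}\label{thm:main}
Let $\xr,\qlbr$ be the rules of constrained-qBnB(3) for problem \eqref{eq:problem}.
\begin{enumerate}
\item \textbf{Validity.} All samples are feasible, and $\qlbr$ is a quasi-lower bound rule.
\item \textbf{Third order convergence.} If $(x_0,r,A)$ is regular, then
$$\gap(\C)\le L\rho^3,$$
which for affine constraints is $L_3r^3$. Every feasible point satisfying LICQ has a neighborhood in which all cubes satisfy $\gap(\C)\le Kr^3$ with a common $K$. If LICQ holds throughout $\Omega$, the rules have convergence order three.
\item \textbf{Eventual exactness.} The rules are eventually exact at every non-degenerate global minimizer.
\item \textbf{Work.} A cube requires at most two Newton runs, and $O(2^{k(\C)})$ linear systems and matrix factorizations of size $O(d)$. Always $k(\C)\le d$. For cubes in a sufficiently small ball around a non-degenerate global minimizer, $k(\C)$ is at most the number of its weakly active constraints. In particular $k(\C)=0$ there under strict complementarity.
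\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1.} Samples are feasible by Propositions~\ref{prop:chart} and~\ref{prop:cert}. Suppose $\C$ contains a global minimizer $x_*$. By the Lipschitz bounds, Step 1 does not discard $\C$, and its bound is at most $f_*$.

If Step 2 is reached, Proposition~\ref{prop:chart} shows that $y_*=\Phi(x_*)\in B(x_0,\rho)$ minimizes $\varphi$ on $P\cap B(x_0,2\rho)$, with value $f_*$. Hence $\nabla\varphi(y_*)=J^T\nu$, where $\nu_i=0$ for inequalities that are not tight at $y_*$. Also $\|g-\nabla\varphi(y_*)\|\le\beta$. Since $\mu$ is the least squares multiplier and $\mu-\nu=N^T(g-\nabla\varphi(y_*))$, we obtain
$$\|g-J^T\mu\|\le\beta,\qquad \|\mu-\nu\|\le\|N\|\beta .$$
So $\C$ passes the first test of Step 2. Every $i\in(A\cap I)\setminus Z$ has $\nu_i\ne0$, and is therefore tight at $y_*$. The candidate given by Proposition~\ref{prop:faces} is thus among those examined, and $m(z)-L\rho^3\le f_*$.

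In Step 4 we have $\C\subset B(\hat x,\hat r)$, and \eqref{eq:copos} implies the hypothesis of Proposition~\ref{prop:cert}. Hence $f(\hat x)-\hat e\le f_*$.

\medskip
\emph{2.} If Step 2 does not discard the cube, then $f(\Psi(z))=\varphi(z)\le m(z)$ by Proposition~\ref{prop:faces}. The gap is then at most $L\rho^3$, and later steps can only decrease it.

Suppose LICQ holds at $\bar x\in\Omega$. For cubes in a small ball around $\bar x$, the set $A$ is contained in the active set of $\bar x$. Hence $J$ has independent rows and $\|N\|$ is uniformly bounded. After shrinking the ball, all these triples are regular, and $L$ and $\|W\|$ are uniformly bounded. This gives the local claim. Every point of $\C_0\setminus\Omega$ has a neighborhood in which Step 1 discards all cubes. The global claim follows by taking a finite subcover of $\C_0$ and a Lebesgue number for it.

\medskip
\emph{3.} Let $x_*$ be non-degenerate. We consider cubes in a small ball around $x_*$, and all $O(\cdot)$ estimates are uniform over these cubes. By the proof of part 2, $A\subseteq A_*$, the triple $(x_0,r,A)$ is regular, and $\beta=O(r)$. Discarded cubes need no argument, so assume that $\C$ passes Step 1 and the first test of Step 2. Extending $\mu$ by zeros to $A_*$, we then have
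\begin{equation}\label{eq:residual}
\|\nabla f(x_0)-Dc_{A_*}(x_0)^T\mu\|=O(r),\qquad \|c_A(x_0)\|=O(r).
\end{equation}
Write $t=\|x_0-x_*\|$. By LICQ and the first estimate,
\begin{equation}\label{eq:mult}
\|\mu-\mu^*\|=O(r+t).
\end{equation}

We claim that $t=O(r)$ if the ball is small enough. This is a standard type of error bound (compare \cite{FFK}), and we include the argument. If it fails, there is a sequence of such cubes shrinking to $x_*$ with $r/t\to0$. Passing to a subsequence and using \eqref{eq:mult}, we may assume that $A$ is fixed, that $(x_0-x_*)/t$ tends to a unit vector $v$, and that $(\mu-\mu^*)/t$ tends to some $\xi$. For $i\in A_*\setminus A$ we have $\mu_i=0$, hence $\mu_i^*=\xi_i=0$. For these $i$ we also have $c_i(x_0)>0$, hence $\nabla c_i(x_*)^Tv\ge0$. Expanding \eqref{eq:residual} at $(x_*,\mu^*)$ and dividing by $t$ gives in the limit
$$W_*v=Dc_A(x_*)^T\xi_A,\qquad Dc_A(x_*)v=0 .$$
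So $v\in\T_*$ and $v^TW_*v=0$, contradicting \eqref{eq:sosc}. This proves the claim.

It follows that $c_i(x_0)=O(r)$ for $i\in A_*$, while the other constraints are bounded below by a positive constant. For a small enough ball we therefore have $\hat A=A_*$, and $w_*=(x_*,\mu^*)$ solves \eqref{eq:kkt}. The Jacobian of \eqref{eq:kkt} is Lipschitz near $w_*$. It is invertible at $w_*$, because LICQ holds and $W_*$ is positive definite on $\ker Dc_{A_*}(x_*)\subseteq\T_*$. By \eqref{eq:mult} the initial error is $e_0=\|w_0-w_*\|=O(r)$. The local convergence theorem for Newton's method gives, for a constant $K$,
$$\|w_j-w_*\|\le e_0(Ke_0)^{2^j-1}.$$
For small $r$ we have $Ke_0\le\frac12$ and $2e_0\le\sqrt r$. Then \eqref{eq:steps} holds for all $j$, and $\hat x=x_*$.

Now $\hat r=O(r)$, so $(x_*,\hat r,A_*)$ is regular for small $r$, with $\hat L$ bounded. Its data satisfy $\hat\mu=\mu^*$, $\hat W=W_*$ and $\hat\eta=\hat\zeta=\hat e=0$. Also, for small $r$, $\hat Z$ is exactly the set of weakly active constraints. Thus the cone in \eqref{eq:copos} does not depend on the cube, and
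$$u^T\hat Qu=u^TW_*u-\frac{\hat L\hat\rho}3\|u\|^2+\frac1{\hat\rho}\sum_{i\in A_*\cap I}\mu_i^*\frac{(\hat J_iu)^2}{\|\hat J_i\|}.$$
Suppose \eqref{eq:copos} failed for a sequence of cubes with $\hat\rho\to0$, and let $u$ be a limit point of violating unit vectors. The formula forces $\hat J_iu=0$ for every strongly active $i$, so $u\in\T_*$. Since the sum is nonnegative, it also forces $u^TW_*u\le0$. This contradicts \eqref{eq:sosc}. Hence \eqref{eq:copos} holds when the ball is small enough. Step 4 then gives $\qlbr(\C)\ge f_*$ and $f(\xr(\C))=f_*$, so $\gap(\C)\le0$.

\medskip
\emph{4.} The two Newton runs compute $\Psi(z)$ and $\hat x$. No third run is needed: a limit $\hat x\in U_0$ satisfies $c_{\hat A}(\hat x)=0$, so $x'=\hat x$. Step 2 examines $2^{|Z|}$ sets, each with one definiteness test and one linear system.

Condition \eqref{eq:copos} holds if and only if $\hat Q$ is positive definite on $\ker\hat J_{E\cup\hat Z}$ and the Schur complement
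$$s\mapsto\min\{u^T\hat Qu:\ \hat J_Eu=0,\ \hat J_{\hat Z}u=s\}$$
is positive on the standard simplex of $\RR^{\hat Z}$. Consider a minimizer of this quadratic form on the simplex with minimal support. The form is strictly convex on the affine hull of the corresponding face. Otherwise it would be constant on a line through the minimizer, and that line would reach a smaller face. So the minimum is found with at most $2^{|\hat Z|}$ definiteness tests and linear systems.

Both $Z$ and $\hat Z$ index linearly independent gradients, so $k(\C)\le d$. Near a non-degenerate minimizer, \eqref{eq:mult} and $\|N\|\beta=O(r)$ show that $Z$ contains only weakly active constraints. The same was shown for $\hat Z$ in part 3.
\end{proof}

By Theorem~\ref{thm:finite} in the appendix, if all global minimizers are non-degenerate then breadth first search with these rules finds and certifies $f_*$ after finitely many cubes.

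\subsection{Implementation details}\label{sub:impl}
\paragraph{Truncating the Newton runs.} Given a small tolerance $\epsilon$, cut every Newton run off after $n=\lceil\log_2\log_2(1/\epsilon)\rceil+2$ steps, and use $\hat x=x_n$ in Step 4. The bounds remain valid, because Proposition~\ref{prop:cert} does not require $\hat x$ to solve \eqref{eq:kkt}. The point $x'$ now takes a third run. The feasible samples $\Psi(z)$ and $x'$ are known up to the certified error of Proposition~\ref{prop:chart}, which is $O(\epsilon^4)$. Adding $L_1$ times this error to the computed value gives a rigorous upper bound for $f_*$.

Suppose all global minimizers are non-degenerate, and fix a generation of the search late enough for the proof of Theorem~\ref{thm:finite} to apply. Its cubes near a minimizer $x_*$ are either discarded or have $\|x_n-x_*\|=O(\epsilon^4)$. The tests of Step 4 hold strictly at $x_*$, so they hold at $x_n$ for small $\epsilon$. Since $\hat\eta$ and $\hat\zeta$ are $O(\|x_n-x_*\|)$, these cubes have gap at most $O(\epsilon^4)$. For small $\epsilon$ the search therefore stops by this fixed generation. It uses $O(\log\log(1/\epsilon))$ evaluations in total, with a constant depending on the problem.

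\paragraph{Average cost for box constraints.} Let $\Omega=[0,1]^d$ be divided into $n^d$ equal cubes, with $d$ fixed. A bound enters $Z$ or $\hat Z$ only if the center is within $O(n^{-1/2})$ of it. This concerns $O(\sqrt n)$ of the $n$ layers in each coordinate. The average of $2^{k(\C)}$ over the grid is therefore $(1+O(n^{-1/2}))^d$, which tends to $1$ for every objective.

\section{Limits to further improvement}\label{sec:limits}
\subsection{Quadratic growth}
Consider deterministic algorithms that know the constraints and the constants $L_1,L_2,L_3$, and learn about $f$ by evaluating it and its derivatives at points of their choice. We require an output $\lb\in[f_*-\epsilon,f_*]$ for every objective obeying these constants. By Subsection~\ref{sub:impl}, non-degeneracy makes $O(\log\log(1/\epsilon))$ evaluations sufficient. A classical hidden bump argument gives a converse.

\begin{proposition}\label{prop:oracle}
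Suppose a global minimizer $x_*$ satisfies LICQ but not \eqref{eq:sosc}. If the supplied constants $L_1,L_2,L_3$ exceed a threshold depending only on the problem, then every such algorithm makes at least $a\log(1/\epsilon)$ evaluations on $f$, for some $a>0$ and all small $\epsilon$.
\end{proposition}
\begin{proof}
Choose a unit vector $v\in\T_*$ with $v^TW_*v\le0$. Apply Proposition~\ref{prop:chart} to $(x_*,r,A_*)$ with $r$ small, using any fixed valid constants for $f$. For small $t>0$ the point $x(t)=\Psi(x_*+tv)$ is feasible. Since $g^Tv=0$, it satisfies $f(x(t))\le f_*+Lt^3/6$. Also $\|x(t)-x_*\|/t\to1$, so with $t_j=4^{-j}$ the balls $B_j=B(x(t_j),t_j/4)$ are disjoint for $j\ge j_0$.

Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$. Put
$$f_j(x)=f(x)-Lt_j^3\,\chi\big(4(x-x(t_j))/t_j\big).$$
The subtracted terms have derivatives up to order three bounded uniformly in $j$. Hence all $f_j$ obey the supplied constants, if these are large enough. The minimum of $f_j$ on $\Omega$ is at most $f_*-\frac56Lt_j^3$. If the run on $f$ makes no evaluation in $B_j$, it returns the same value $\lb\ge f_*-\epsilon$ on $f_j$. This is incorrect when $\frac56Lt_j^3>\epsilon$, and the number of such $j\ge j_0$ is of order $\log(1/\epsilon)$.
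\end{proof}

\subsection{The work per cube and the constraint qualification}
Hardness at corners with vanishing multipliers goes back to Murty and Kabadi \cite{MK}. We show that it affects every convergence order above two, even for quasi-lower bounds.

In this subsection $f$ and the $c_i$ are polynomials of degree at most two, with rational coefficients in $[-1,1]$. We write $\ell$ for the bit length of the problem together with the cube. Rules have \emph{uniform order} $\alpha$ on a family of problems if there is a polynomial $\pi$ such that
\begin{equation}\label{eq:uniform}
\gap(\C)\le2^{\pi(d)}r^\alpha\quad\text{whenever }r\le2^{-\pi(d)} .
\end{equation}
By Theorem~\ref{thm:main}, our rules have uniform order three when $\Omega=[0,1]^d$. For inequality constraints, the Mangasarian--Fromovitz condition (MFCQ) weakens LICQ: it asks for a direction along which every active constraint has positive derivative.

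The problem 1-in-3-SAT asks for an assignment making exactly one literal true in each of a list of three-literal clauses. The exponential time hypothesis, the sparsification lemma \cite{IPZ} and Schaefer's linear size reduction \cite{Sch} together imply the following. For some $\gamma>0$, instances with $n$ variables and at most $n$ clauses cannot be decided in time $O(2^{\gamma n})$.

\begin{proposition}\label{prop:hard}
Assume the exponential time hypothesis and let $\alpha>2$. For rules of uniform order $\alpha$ on the indicated family, $\qlbr(\C)$ cannot be computed:
\begin{enumerate}
\item in time $2^{o(d)}\ell^{O(1)}$, for problems with $\Omega=[0,1]^d$;
\item in time $h(k)\ell^{O(1)}$ for any function $h$, for problems on $\C_0=[-1,1]^d$ with $k$ additional inequalities and MFCQ throughout $\Omega$. This holds even for cubes inside $[-\frac12,\frac12]^d$.
\end{enumerate}
\end{proposition}
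\begin{proof}
In each case we construct from a 1-in-3-SAT instance a problem and a cube $\C$ of radius at most $2^{\mathrm{poly}(d)}s$, where $s>0$ is a small parameter. For a satisfiable instance, $f_*=0$ is attained in $\C$, so $\qlbr(\C)\le0$. For an unsatisfiable one, $f_*\ge2^{-\mathrm{poly}(d)}s^2$. Since $\alpha>2$, we can take $s=2^{-\mathrm{poly}(d)}$ so small that \eqref{eq:uniform} and $f(\xr(\C))\ge f_*$ force $\qlbr(\C)>0$ in this case. The sign of $\qlbr(\C)$ then decides the instance.

\emph{1.} Let $d=2n$, with one coordinate $z_\lambda$ for each literal $\lambda$. Write $u_i,v_i$ for the coordinates of the $i$th variable and of its negation. Take $\C=[0,s]^d$ and
$$F=\sum_{i=1}^n\big(u_iv_i+(u_i+v_i-s)^2\big)+\sum_{\text{clauses }T}\Big(\sum_{\lambda\in T}z_\lambda-s\Big)^2 .$$
Let $f$ be $F$ divided by an integer of size $O(n)$ that normalizes the coefficients. Then $f\ge0$ on $\Omega$, and a satisfying assignment gives a zero of $f$ in $\C$.

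Conversely, suppose $F<s^2/49$ at a feasible point. For each $i$, the smaller of $u_i,v_i$ is below $s/7$, and the larger is at distance less than $2s/7$ from $s$. Round them to $0$ and $s$. Every clause sum is now a multiple of $s$ at distance less than $s/7+6s/7$ from $s$, so it equals $s$. Thus the instance is satisfiable. The assumed running time would decide it in time $2^{o(n)}$.

\emph{2.} Fix an integer $q$. As in P\u{a}tra\c{s}cu and Williams \cite{PW}, split the variables into $q$ nearly equal groups and list the assignments of each group, repeating entries so that every list has length $2^{\lceil n/q\rceil}$. For assignment $i$ of group $j$, let $a_{ji}$ be the integer whose base four digits count the literals it makes true in each clause. Let $b$ have digit $1$ for each clause. These numbers are at most $\Gamma=4^n$. No carries occur, so the instance is satisfiable if and only if $\sum_ja_{j,i_j}=b$ for some $i_1,\dots,i_q$.

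Use variables $u_{ji},w_j,t$, so that $d=q2^{\lceil n/q\rceil}+q+1$. Let $F_1,\dots,F_{3q+1}$ be the polynomials
$$\sum_iu_{ji}^2-s^2,\qquad \sum_ia_{ji}u_{ji}^2-sw_j,\qquad \sum_ia_{ji}^2u_{ji}^2-w_j^2\qquad(1\le j\le q),$$
together with $s\sum_jw_j-bs^2$. With $\Delta=4d\Gamma^2$ we have $|F_l|/\Delta\le\frac12$ on $\C_0$. The problem is to minimize $t$ over $\C_0$ subject to the $k=6q+2$ inequalities $t\pm F_l/\Delta\ge0$. At a feasible point with $t<1$, MFCQ holds with the direction $(-\sigma u,-\sigma w,1)$ for small $\sigma>0$. If $t=1$ only bounds are active, and the direction $(-u,-w,-1)$ works.

Take $\C=[-\Gamma s,\Gamma s]^d$. A solution $i_1,\dots,i_q$ gives a minimizer in $\C$ with $t=0$: put $u_{j,i_j}=s$ and $w_j=sa_{j,i_j}$, and set the other $u_{ji}$ to zero.

Conversely, suppose that all $|F_l|<\delta s^2$ at some point, where $\delta=1/(512q^2\Gamma^2)$. By homogeneity we may take $s=1$. Fix $j$, and let $e_0,e_1,e_2$ be the values of its three polynomials. Then $\sum_iu_{ji}^2\ge\frac12$, $|w_j|\le3\Gamma$, and
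$$\sum_i(a_{ji}-w_j)^2u_{ji}^2=e_2-2w_je_1+w_j^2e_0\le16\Gamma^2\delta .$$
So $|a_{j,i_j}-w_j|\le1/(4q)$ for some $i_j$. Consequently $|\sum_ja_{j,i_j}-b|<\frac14+\delta<1$, and the instance is satisfiable. Unsatisfiable instances therefore have $f_*\ge\delta s^2/\Delta$.

For large $n$ we have $n\le d$, so $\ell$ is bounded by a polynomial in $d$ that does not depend on $q$. The assumed running time decides 1-in-3-SAT in time $O(2^{Kn/q})$, with $K$ independent of $q$. Choosing $q>K/\gamma$ gives a contradiction.
\end{proof}

Since $k(\C)\le d$, the first part shows that the factor $2^{k(\C)}$ in Theorem~\ref{thm:main} cannot be improved to $2^{o(k(\C))}$.

\section{Conclusions and future work}
Constrained-qBnB(3) answers the question of \cite{Dym}. Third order convergence and eventual exactness extend to smooth equality and inequality constraints, using only linear algebra and Newton iterations. Under LICQ, quadratic growth is sufficient for exactness, and it is necessary in the sense of Proposition~\ref{prop:oracle}. Near the minimizers, the exponential part of the work on a cube depends only on the weakly active constraints.

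Our results are theoretical, and we have not tested the algorithm numerically. The total number of cubes can still be exponential in $d$, and the constants in \eqref{eq:constants} are likely to be conservative on large cubes. It would be interesting to find a similar algorithm for semidefinite constraints, where there are infinitely many faces.

\appendix
\section{Convergence of constrained-qBnB(3)}\label{app}
We use the breadth first search of \cite[Algorithm 1]{Dym}. Generation zero consists of $\C_0$. Let $\ub$ be the least sampled value so far, and $\lb$ the least quasi-lower bound in the current generation. The search ends when $\ub-\lb\le\epsilon$. Otherwise every cube that is not discarded and has $\qlbr(\C)\le\ub$ is bisected along a longest edge, and the halves form the next generation.

\begin{theorem}\label{thm:finite}
If LICQ holds at all global minimizers, then for every $\epsilon>0$ the search ends with a feasible point of value at most $f_*+\epsilon$. If all global minimizers are non-degenerate, this also holds for $\epsilon=0$.
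\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}(1), a cube containing a global minimizer is never eliminated. Hence $\lb\le f_*\le\ub$ in every generation, and it suffices to prove that the search ends.

Every $\bar x\in\C_0$ has an open neighborhood in which all cubes have one of the following properties. If $\bar x$ is infeasible, they are discarded in Step 1. If $\bar x$ is feasible but not optimal, Step 1 gives $\qlbr(\C)>f_*$. If $\bar x$ is a global minimizer, Theorem~\ref{thm:main} gives $\gap(\C)\le Kr^3$, where we may take $K=0$ in the non-degenerate case. Choose a finite subcover of $\C_0$, and let $K\ge0$ be the largest of its constants.

The largest radius $\bar r$ in a generation tends to zero, so in a late enough generation each cube lies in one member of the cover. Since samples are feasible, every such cube has $\qlbr(\C)\ge f_*-K\bar r^3$. A cube containing a global minimizer must be of the third kind, so its sample has value at most $f_*+K\bar r^3$. Thus $\ub-\lb\le2K\bar r^3$. This tends to zero, and it equals zero when all global minimizers are non-degenerate.
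\end{proof}

\end{document}
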